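# Optimal fast rates of classification in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the regression function of a binary classification problem can be approximated, uniformly and with error of order $m^{-1/r}$, by linear combinations of the first $m$ elements of a given dictionary. Under the margin condition with exponent $\alpha$ and for an arbitrary marginal distribution, the optimal excess risk is of order $n^{-(1+\alpha)/(2+\alpha+r)}$. The known classifiers attaining this rate search a net of exponential size. We show that, up to logarithms, the rate is attained in polynomial time for every dictionary whenever $\alpha\le\alpha^*(r)$, where
$$
\alpha^*(r)=\infty\ \ (r\le2),\qquad \alpha^*(r)=\frac{r+4}{r-2}\ \ (2<r\le4),\qquad \alpha^*(r)=3+\frac4r\ \ (r>4).
$$
Unlabeled data are used only for $r>4$. The threshold is sharp in the low-degree framework. For every $\alpha>\alpha^*(r)$, a polynomial-time classifier coming within a small power of $n$ of the optimal rate would solve a planted sparse vector problem on which all polynomials of degree $n^{c}$ fail, for some $c>0$.

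**AMS classification:** 62H30, 62G08, 68Q32, 68Q17

**Key words and phrases:** classification, fast rates, margin condition, linear approximation, statistical-computational gap, low-degree polynomials

## 1 Introduction

A random pair $(X,Y)$ with distribution $P$ takes values in $\mathcal X\times\{-1,1\}$. We write $\mu_X$ for the law of $X$ and $\eta(x)=\mathbb E(Y\mid X=x)$ for the regression function. A classifier $\hat f_n$ is built from $n$ independent copies of $(X,Y)$. Its probability of error exceeds that of the Bayes rule by the *excess risk*
$$
\mathcal E(\hat f_n)=\int|\eta|\,I\{\hat f_n\ne\operatorname{sign}\eta\}\,d\mu_X .
$$
We impose two standard assumptions. Fix $\alpha,r>0$ and $B,C_0\ge1$. The first assumption is due to Tsybakov [17].

**Margin condition.** *For all $t>0$, $\ \mu_X(|\eta|\le t)\le C_0t^\alpha$.*

The second is a bound on Kolmogorov widths, as used in learning theory by DeVore *et al.* [7]. Let $\Phi=(\varphi_1,\varphi_2,\dots)$ be a sequence of measurable functions on $\mathcal X$, called a *dictionary*, and let $V_m=\operatorname{span}(\varphi_1,\dots,\varphi_m)$.

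**Approximation condition.** *For every $m\ge1$ there is $\eta_m\in V_m$ with $\|\eta-\eta_m\|_\infty\le Bm^{-1/r}$.*

Let $\mathcal M(\Phi)$ be the class of all $P$ satisfying both conditions. Nothing else is assumed about $\mu_X$. Hölder classes are the classical example, with $r$ equal to dimension over smoothness, but the dictionary may be any sequence of features.

For the worst dictionary, the minimax excess risk over $\mathcal M(\Phi)$ is of order
$$
n^{-\rho},\qquad \rho=\frac{1+\alpha}{2+\alpha+r}. \tag{1}
$$
The upper bound follows from Audibert and Tsybakov [2] and Pentacaput [15]; see Proposition 1. Their classifiers minimize the number of training errors over a sup-norm net whose size is exponential in a power of $n$. Least squares on $V_m$ runs in polynomial time, but the comparison inequalities of [2] give it only the exponent
$$
\frac{1+\alpha}{2+\alpha+r+\alpha r/2}. \tag{2}
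$$
For particular smoothness classes one can exploit locality, as in the tree algorithms of Binev *et al.* [5]. For a general dictionary, to our knowledge, it was not known for any pair $(\alpha,r)$ whether (1) can be reached in polynomial time.

The difficulty is that least squares can turn a uniformly small approximation error into a large error on a small set. This effect is studied by Amortila *et al.* [1] and by Maran and Szepesvári [14]. The authors of [1] remove it with a nonconvex procedure and leave the computational question open. Zhu [18, Section 2.4.2] raises a related question for classification.

Our results are expressed through the exponent
$$
\theta=\max\Big\{\frac2r,\ \frac4{r+4}\Big\}.
$$
The inequality $\rho\le\theta$ is equivalent to $\alpha\le\alpha^*(r)$. First, we construct a polynomial-time classifier, which does not use $\alpha$ or $C_0$, such that for every dictionary
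$$
\sup_{P\in\mathcal M(\Phi)}\mathbb E\,\mathcal E(\hat f_n)\le C(\log n)^C\,n^{-\min(\rho,\theta)} \tag{3}
$$
(Theorems 1 and 2). This exponent is larger than (2) for all $\alpha,r>0$. For $r>4$ the classifier also uses $n^3$ unlabeled points. Second, if $\rho>\theta$, we reduce a planted sparse vector problem to classification with risk $n^{-\rho+c}$, and we prove that low-degree polynomials fail on that problem (Theorem 3). The reduction applies even when $\mu_X$ is known. The step from low-degree polynomials to all polynomial-time tests is a conjecture, as usual for bounds of this kind. The upper bound (3) is unconditional.

The two branches of $\theta$ have different origins. The exponent $2/r$ comes from a linear smoother with as many features as its pointwise variance allows. The exponent $4/(r+4)$ is familiar from the estimation of quadratic functionals (Bickel and Ritov [4]). It appears because we locate the errors of the smoother by estimating a matrix that is quadratic in its bias.

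Polynomial time means that $\hat f_n(x)$ is computed with $n^{O(1)}$ arithmetic operations, random draws, eigendecompositions of matrices of size $n^{O(1)}$, and evaluations of $\varphi_j$ with $j\le n^{O(1)}$.

## 2 Properties related to the two conditions

We first record the statistical benchmark.

**Proposition 1.** *We have $\sup_\Phi\inf_{\hat f_n}\sup_{P\in\mathcal M(\Phi)}\mathbb E\,\mathcal E(\hat f_n)\asymp n^{-\rho}$, whether or not $\mu_X$ is known.*

**Proof.** Theorem 1 of [15] states the following. If $\eta$ belongs to a known class with sup-norm $\varepsilon$-entropy $O(\varepsilon^{-r})$ and the Margin condition holds, then some classifier satisfies $\mathbb P(\mathcal E\ge\lambda)\le2\exp(-cn\lambda^{(2+\alpha)/(1+\alpha)})$ for $\lambda\ge c'n^{-\rho}$.

The entropy bound in our case is classical [12]. Take the least $J\ge0$ with $B2^{-J/r}\le\varepsilon/2$, and write $\eta_{2^J}=\eta_1+\sum_{j=1}^J(\eta_{2^j}-\eta_{2^{j-1}})$. The $j$th term lies in a ball of radius $O(2^{-j/r})$ and dimension at most $2^j$. Covering it with precision $\varepsilon2^{j-J-2}$ costs entropy $O(2^j(1+J-j))$, and these costs sum to $O(\varepsilon^{-r})$.

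For the lower bound, let $\Phi$ consist of the indicators of $0,1,2,\dots$, and let $t=cn^{-1/(2+\alpha+r)}$. Spread mass $t^\alpha$ evenly on $1,\dots,\lfloor t^{-r}\rfloor$, where $\eta=\pm t$. Put the remaining mass at $0$, where $\eta=1$, and set $\eta=0$ elsewhere. Assouad's lemma gives the order $t^{1+\alpha}$. ∎

Until the end of Section 4, $a\lesssim b$ means $a\le C(\log n)^Cb$. Here $C$ depends only on $r$ and $B$, and also on $\alpha$ and $C_0$ where the Margin condition is used. We assume that $n$ is large. *With high probability* (w.h.p.) means with probability of failure $\lesssim n^{-2}$.

We use the matrix Bernstein inequality [16, Theorem 1.6]. Let $Z_1,\dots,Z_k$ be i.i.d. matrices with at most $n^3$ rows and columns. If $\|Z_1\|\le b$ and $\|\mathbb EZ_1Z_1^\top\|\vee\|\mathbb EZ_1^\top Z_1\|\le v$, then with probability at least $1-n^{-5}$,
$$
\Big\|\frac1k\sum_iZ_i-\mathbb EZ_1\Big\|\lesssim\sqrt{v/k}+b/k. \tag{4}
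$$

Most of the work is done on a known finite set $\Omega$ with $|\Omega|\le n^3$. Let $\mu$ be the uniform probability on $\Omega$. For functions, $\|\cdot\|$ is the norm of $L_2(\mu)$, and kernels act on $L_2(\mu)$ by integration. A *batch* is a set of $k\le n$ i.i.d. labeled points with marginal $\mu$ and regression function $\eta$. Put $\Lambda=C_1(\log n)^2$, with $C_1=C_1(r)$ large enough.

The next lemma is a form of outlier removal; compare Dunagan and Vempala [9].

**Lemma 1.** *In polynomial time one can find $A_0\subset\Omega$ with $\mu(A_0)\ge3/4$ and, for every power of two $m\le n^2$, a symmetric kernel $P_m$ supported on $A_0\times A_0$ such that*
$$
0\preceq P_m\preceq I,\qquad |P_m(x,z)|\le\Lambda m,\qquad \|P_m(x,\cdot)\|^2\le\Lambda m,\qquad \|(\eta-P_m\eta)I_{A_0}\|^2\lesssim m^{-2/r}.
$$

**Proof.** Let $\phi_m$ be the vector formed by an orthonormal basis of $V_m$ in $L_2(\mu)$, and set
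$$
\Sigma_m(A)=m^{-2/r}I+\int_A\phi_m\phi_m^\top\,d\mu .
$$
Start with $A=\Omega$. As long as some $x\in A$ and some $m$ satisfy $\phi_m(x)^\top\Sigma_m(A)^{-1}\phi_m(x)>\Lambda m$, delete $x$. This multiplies $\det\Sigma_m$ by at most $\exp(-\Lambda m/|\Omega|)$ and increases none of the other determinants. In total, $\det\Sigma_m$ can decrease by a factor of at most $(1+m^{2/r})^m$. Hence the mass deleted on account of $m$ is at most $\log(1+m^{2/r})/\Lambda$. These masses sum to at most $1/4$.

Let $A_0$ be the final set, and put $P_m(x,z)=\phi_m(x)^\top\Sigma_m(A_0)^{-1}\phi_m(z)$ on $A_0\times A_0$. Then $0\preceq P_m\preceq I$ and $P_m(x,x)\le\Lambda m$, which give the first three claims. On $A_0$, the function $P_m\eta$ coincides with the minimizer of $\|(\eta-f)I_{A_0}\|^2+m^{-2/r}\|f\|^2$ over $f\in V_m$. Comparison with $f=\eta_m$ gives the last claim. ∎

Given a batch, define $\hat\eta_m(x)=k^{-1}\sum_iY_iP_m(x,X_i)$. By Bernstein's inequality, for $m\le k$, w.h.p.
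$$
\max_x|\hat\eta_m(x)-P_m\eta(x)|\lesssim\sqrt{m/k}. \tag{5}
$$

It will be enough to estimate $\eta$ on half of the domain. A *partial estimator of order $\vartheta$* is a polynomial-time procedure that receives $\Omega$, a level $t\in(0,1]$, and $O(\log^2n)$ independent batches. It returns a set $A$ with $\mu(A)\ge1/2$ and a function $f$ such that, w.h.p.,
$$
\mu\big(A\cap\{|f-\eta|>t\}\big)\lesssim N^{-\vartheta},\qquad N=kt^{2+r}. \tag{6}
$$
This is trivial when $N\lesssim1$. In constructing partial estimators we may therefore assume that $N$ exceeds any fixed power of $\log n$.

**Proposition 2.** *A partial estimator of order $\vartheta>0$ yields a polynomial-time classifier that uses at most $n^3$ unlabeled points, does not depend on $\alpha$ or $C_0$, and satisfies $\mathbb E\,\mathcal E(\hat f_n)\lesssim n^{-\min(\rho,\vartheta)}$ on $\mathcal M(\Phi)$.*

The last step of the proof is a localization of the kind used in active learning [3, 11].

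**Proof.** Since $\rho<1$, we may replace $\vartheta$ by $\min(\vartheta,1)$.

*Step 1: a finite pool.* To classify $x$, form a list of $n^3$ points consisting of the labeled points, $x$, and unlabeled points, in random order. Let $\bar\mu$ be the uniform law on its positions. If $x\sim\mu_X$, then, given the list, the positions of the labeled points and of $x$ form a sample without replacement. Replacing it by a sample with replacement costs $O(1/n)$ in total variation. So it suffices to bound the excess risk under $\bar\mu$, given $n$ i.i.d. labeled points from $\bar\mu$.

The Approximation condition passes to the list. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p.
$$
\bar\mu(|\eta|\le t)\le2C_0t^\alpha\quad\text{for all }t\ge t_*:=n^{-1/(2+\alpha+r)}. \tag{7}
$$
Split the sample into $O(\log^2n)$ equal blocks, one for each call of the partial estimator.

*Step 2: estimation on a subset.* Given a set $R$ of positions and a level $t$, we construct $f$ such that, w.h.p.,
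$$
\bar\mu\big(R\cap\{|f-\eta|>t\}\big)\le L\,\bar\mu(R)^{1-\vartheta}(nt^{2+r})^{-\vartheta},\qquad1\le L\lesssim1. \tag{8}
$$
Let $\Omega$ be the part of $R$ on which $f$ is not yet defined, and let $q=\bar\mu(\Omega)$. If $nqt^{2+r}$ is below a suitable power of $\log n$, put $f=0$ on $\Omega$ and stop. This contributes at most $q\lesssim q^{1-\vartheta}(nt^{2+r})^{-\vartheta}$.

Otherwise, by Chernoff's bound, the points of a fresh block that fall in $\Omega$ supply, w.h.p., the required batches with $k\gtrsim nq$. Call the partial estimator and define $f$ on the returned set. This contributes $\lesssim q(nqt^{2+r})^{-\vartheta}$. Each call removes at least half of $\Omega$, so there are $O(\log n)$ calls, and (8) follows.

*Step 3: localization.* Let $t_j=2^{-j}$ for $0\le j\le\log_2n$, and let $R_0$ be the whole list. At stage $j$, apply Step 2 to $(R_j,t_j)$ to obtain $f_j$. Assign the label $\operatorname{sign}f_j$ to the points of $R_j$ where $|f_j|>t_j$, and let $R_{j+1}$ be the rest of $R_j$. Points left at the end receive the label $1$.

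Put $E_j=R_j\cap\{|f_j-\eta|>t_j\}$. Then $R_{j+1}\subset\{|\eta|\le2t_j\}\cup E_j$. Let $C_2=2C_04^\alpha+2^\alpha$, and let $J$ be the last index with $LC_2(nt_J^{2+\alpha+r})^{-\vartheta}\le1$. Thus $t_*\le t_J\lesssim t_*$. By (7), (8) and induction, for $j\le J$,
$$
\bar\mu(R_j)\le C_2t_j^\alpha,\qquad \bar\mu(E_j)\le LC_2\,t_j^\alpha(nt_j^{2+\alpha+r})^{-\vartheta}\le t_j^\alpha .
$$
A point with $|\eta|>2t_J$ outside $E_0\cup\dots\cup E_J$ is labeled correctly. If $E_j$ is the first of these sets to contain a point, then $|\eta|\le4t_j$ at that point. Hence, w.h.p., the excess risk is at most
$$
2C_0(2t_J)^{1+\alpha}+4\sum_{j\le J}t_j\bar\mu(E_j)\lesssim n^{-\rho}+\max_{t_*\le t\le1}t^{1+\alpha}(nt^{2+\alpha+r})^{-\vartheta}.
$$
The maximum is attained at an endpoint and equals $\max(n^{-\rho},n^{-\vartheta})$. ∎

## 3 Upper bound by linear smoothing

In this section only the labeled sample is used.

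**Theorem 1.** *There is a polynomial-time classifier, depending only on $r$, $B$ and the dictionary, such that*
$$
\sup_{P\in\mathcal M(\Phi)}\mathbb E\,\mathcal E(\hat f_n)\lesssim n^{-\min(\rho,\,2/r)} .
$$
*In particular, it attains the rate (1) up to logarithms whenever $\alpha(r-2)\le r+4$.*

**Proof.** Choose a power of two $m\le k$ with $m\gtrsim kt^2$, small enough that the bound in (5) is at most $t/2$. Return $A=A_0$ and $f=\hat\eta_m$. W.h.p., $|f-\eta|>t$ implies $|\eta-P_m\eta|>t/2$. By Lemma 1 and Chebyshev's inequality, the mass of such points in $A_0$ is
$$
\lesssim m^{-2/r}t^{-2}\lesssim N^{-2/r}.
$$
This is a partial estimator of order $2/r$, so Proposition 2 gives the bound if unlabeled data are allowed.

To dispense with them, let the list consist only of $x$ and the $n$ labeled points. Imagine for now that $x$ also has a label. For each of the $O(\log^2n)$ possible calls, select every position independently with probability $\pi=c/\log^2n$. Choose $c$ so that a given position is never selected with probability at least $1/2$. In a call on $\Omega$, put $k=\pi|\Omega|$ and use
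$$
\hat\eta_m=k^{-1}\sum_{z\in\Omega}I\{z\text{ is selected}\}\,Y_zP_m(\cdot,z).
$$
After the call, delete all selected positions from the list.

Given the list and the past, the summands are independent. Their sum has mean $P_m\eta$, and the variance and range bounds are as before, so (5) holds. Keep the mass $1/(n+1)$ for each position. Steps 2 and 3 then remain valid, since deletions only decrease the sets whose masses are bounded there. Inequality (7) holds w.h.p. at the required dyadic levels by Chernoff's bound. Thus the expected contribution of the never selected positions to the excess risk is $\lesssim n^{-\min(\rho,2/r)}$.

By exchangeability, the expected loss at $x$, conditionally on $x$ never being selected, is at most twice this quantity. The conditioned procedure does not read the label of $x$, and we take it as our classifier. ∎

## 4 Upper bound by spectral thinning

For $r>4$ the exponent $2/r$ can be improved. We keep a linear smoother, and use further labels to discard a set containing most of its large errors.

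**Theorem 2.** *Let $r>4$. There is a polynomial-time classifier, depending only on $r$, $B$ and the dictionary and using $n^3$ unlabeled points, such that*
$$
\sup_{P\in\mathcal M(\Phi)}\mathbb E\,\mathcal E(\hat f_n)\lesssim n^{-\min(\rho,\,4/(r+4))} .
$$
*In particular, it attains the rate (1) up to logarithms whenever $\alpha\le3+4/r$.*

The theorem follows from two lemmas. In both, $K$ is a known symmetric kernel on $\Omega$, and $d,m\ge1$ satisfy
$$
\|K\|_{\rm op}\le1,\qquad\max_z\|K(\cdot,z)\|^2\lesssim m,\qquad d\lesssim m,\qquad\omega:=\frac{\sqrt{dm}}k\lesssim1. \tag{9}
$$
Note that $d/k\lesssim\omega$. We put $G=K\eta$ and estimate it from a batch by $\hat G=k^{-1}\sum_iY_iK(\cdot,X_i)$. Since $m$ may exceed $k$, this estimate can be useless at any single point.

**Lemma 2.** *Let $\psi$ be a vector-valued function on $\Omega$, with at most $|\Omega|$ coordinates, such that $\int\psi\psi^\top d\mu\preceq I$ and $\max|\psi|^2\lesssim d$. Let $\hat G'$ and $\hat G''$ come from independent batches, and set*
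$$
\Gamma=\int G^2\psi\psi^\top d\mu,\qquad\hat\Gamma=\int\hat G'\hat G''\psi\psi^\top d\mu .
$$
*Then, for some $\bar\omega\lesssim\omega$, w.h.p.*
$$
\tfrac12(\Gamma-\bar\omega I)\preceq\hat\Gamma\preceq\tfrac12(3\Gamma+\bar\omega I).
$$

**Proof.** Write $\Gamma[F]=\int F\psi\psi^\top d\mu$ and $K_z=K(\cdot,z)$. Since $K$ is a contraction, every scalar function $a$ satisfies
$$
\int\Big|\int K_z\,a\,\psi\,d\mu\Big|^2d\mu(z)\le\int a^2|\psi|^2d\mu\lesssim d\|a\|^2. \tag{10}
$$
Fix a function $F$. Taking $a=F\langle\psi,v\rangle$ with $|v|=1$ in (10), we get
$$
\Big\|\int\Gamma[K_zF]^2d\mu(z)\Big\|\lesssim d\,\|\Gamma[F^2]\|.
$$
By the Cauchy–Schwarz inequality, $\|\Gamma[K_zF]\|^2\lesssim md\,\|\Gamma[F^2]\|$. Apply (4) to the matrices $Y_i\Gamma[K_{X_i}F]$. With $Z=\hat G-G$, this gives
$$
\|\Gamma[ZF]\|\lesssim\sqrt{\frac{d\,\|\Gamma[F^2]\|}k}+\frac{\max_z\|\Gamma[K_zF]\|}k\lesssim\sqrt{\omega\,\|\Gamma[F^2]\|}. \tag{11}
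$$
Now $\hat\Gamma-\Gamma=\Gamma[Z'G]+\Gamma[Z''G]+\Gamma[Z'Z'']$. By (11), the first two terms have norm $\lesssim\sqrt{\omega\|\Gamma\|}$.

For the third term we need two properties of $Z''$. First, $\|\Gamma[K_z^2]\|\lesssim dm$. So (11) with $F=K_z$ and a union bound give
$$
\max_z\|\Gamma[K_zZ'']\|\lesssim\sqrt{dm}. \tag{12}
$$
Second, consider the operators $S_z:v\mapsto K_z\langle\psi,v\rangle$ with values in $L_2(\mu)$. They satisfy
$$
\|S_z\|^2\lesssim dm,\qquad\Big\|\int S_z^*S_z\,d\mu(z)\Big\|\lesssim m,\qquad\Big\|\int S_zS_z^*\,d\mu(z)\Big\|\lesssim d,
$$
the last by (10). The centered average of the $Y_iS_{X_i}$ is the operator $v\mapsto Z''\langle\psi,v\rangle$, whose squared norm is $\|\Gamma[(Z'')^2]\|$. Hence (4) yields
$$
\|\Gamma[(Z'')^2]\|\lesssim m/k+dm/k^2\lesssim m/k. \tag{13}
$$
Condition on $Z''$ and use the first inequality of (11) with $F=Z''$. By (12) and (13), $\|\Gamma[Z'Z'']\|\lesssim\omega$. We have shown that, w.h.p.,
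$$
\|\hat\Gamma-\Gamma\|\le L\big(\omega+\sqrt{\omega\|\Gamma\|}\big),\qquad1\le L\lesssim1.
$$

Put $\bar\omega=16L^2\omega$ and apply this bound to $\sqrt{\bar\omega}\,(\Gamma+\bar\omega I)^{-1/2}\psi$ in place of $\psi$. The new function satisfies the same assumptions, and its matrix $\Gamma$ has norm at most $\bar\omega$. The right-hand side is then at most $\bar\omega/2$. In the original coordinates this says $\pm(\hat\Gamma-\Gamma)\preceq(\Gamma+\bar\omega I)/2$. ∎

The next lemma is the main step. After a small set is discarded, no function in a given subspace can concentrate where $G$ is large.

**Lemma 3.** *Let $U\subset L_2(\mu)$ be a known subspace of dimension at most $2d$. From $O(\log n)$ batches one can find, in polynomial time, a set $A$ with $\mu(\Omega\setminus A)=O(\log n)/\Lambda$ such that, w.h.p.,*
$$
\int_AG^2u^2\,d\mu\lesssim(\|G\|^2+\omega)\,\|u\|^2\qquad\text{for all }u\in U.
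$$

**Proof.** Start with $U_0=U$ and $A=\Omega$. While $d_j=\dim U_j\ge1$, do the following.

1. Take an orthonormal basis $\psi_j$ of $U_j$, and delete from $A$ the points where $|\psi_j|^2>\Lambda d_j$.
2. Compute $\hat\Gamma$ for $\psi=\psi_jI_A$ from two fresh batches.
3. Let $U_{j+1}\subset U_j$ be spanned by the leading $\lfloor d_j/2\rfloor$ eigenvectors of $\hat\Gamma$.

There are $O(\log n)$ rounds. By Markov's inequality, each deletes mass at most $1/\Lambda$.

In round $j$ we have $\operatorname{tr}\Gamma\le\Lambda d_j\|G\|^2$. So the $(\lfloor d_j/2\rfloor+1)$th largest eigenvalue of $\Gamma$ is at most $2\Lambda\|G\|^2$. By Lemma 2, that of $\hat\Gamma$ is at most $3\Lambda\|G\|^2+\bar\omega/2$. Also $\Gamma\preceq2\hat\Gamma+\bar\omega I$. Therefore every $u_j$ in the orthogonal complement of $U_{j+1}$ in $U_j$ satisfies
$$
\int_AG^2u_j^2\,d\mu\le(6\Lambda\|G\|^2+2\bar\omega)\|u_j\|^2 .
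$$
Later deletions preserve this inequality. Every $u\in U$ is an orthogonal sum of $O(\log n)$ such functions, and the Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 2.** By Proposition 2, it suffices to construct a partial estimator of order $4/(r+4)$. Put $\varepsilon=k^{-1/(2+r)}$, so that $N=(t/\varepsilon)^{2+r}$. Let $m_0$ and $m_1$ be the largest powers of two with
$$
m_0\le\varepsilon^{-r},\qquad m_1\le\varepsilon^{-r}(t/\varepsilon)^{r^2/(r+4)} .
$$
Then $m_0\le m_1\le k^{2r/(r+4)}\le n^2$. The estimate is $f=\hat\eta_{m_0}$. By (5), w.h.p. $\max|f-P_{m_0}\eta|\lesssim\varepsilon$. Since $N$ is large, we may assume that this maximum is at most $t/2$.

For each power of two $m$ with $m_0\le m<m_1$, set
$$
K=P_{2m}-P_m,\qquad G_m=K\eta,\qquad d=\Big\lceil\max\big\{(2B/t)^r,\ m_0(m_0/m)^{1+4/r}\big\}\Big\rceil .
$$
Since $m_0(m_0/m_1)^{1+4/r}\asymp t^{-r}$, we have $d\asymp m_0(m_0/m)^{1+4/r}$. Consequently $d\lesssim m_0$ and $\omega\asymp m^{-2/r}$. By Lemma 1, conditions (9) hold and $\|G_m\|^2\lesssim m^{-2/r}$.

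Apply Lemma 3, with fresh batches, to the space $U=(V_d+\mathbb Rf)I_{A_0}$. Let $A$ be the intersection of $A_0$ with the sets obtained for all $m$. Then $\mu(A)\ge1/2$ by the choice of $\Lambda$.

The space $U$ contains $u=(\eta_d-f)I_{A_0}$, and $\|u\|\lesssim d^{-1/r}+\varepsilon\lesssim d^{-1/r}$. Hence, w.h.p.,
$$
\int_AG_m^2u^2\,d\mu\lesssim(dm)^{-2/r}\asymp\varepsilon^4(m/m_0)^{8/r^2}\lesssim\varepsilon^4(t/\varepsilon)^{8/(r+4)}. \tag{14}
$$

Take a point of $A$ at which $|f-\eta|>t$. Since $Bd^{-1/r}\le t/2$, each of the functions $u$ satisfies $|u|\ge t/2$ there. Moreover,
$$
\Big|\eta-P_{m_1}\eta+\sum_mG_m\Big|=|\eta-P_{m_0}\eta|>t/2 .
$$
So either $|\eta-P_{m_1}\eta|>t/4$, or $|G_m|\gtrsim t$ for some $m$. By Lemma 1 and (14), the mass of these points is
$$
\lesssim m_1^{-2/r}t^{-2}+(\varepsilon/t)^{4-8/(r+4)}\asymp(\varepsilon/t)^{4(r+2)/(r+4)}=N^{-4/(r+4)} .
$$
This is (6). ∎

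Theorems 1 and 2 together prove (3).

## 5 Computational lower bounds

### 5.1 A general inequality

We use a version of the problem of detecting a sparse vector planted in a random subspace; see Mao and Wein [13]. Here the hidden direction has coordinates of unequal sizes, and the rows carry weak labels. Correlations of order two are cancelled, as in the moment-matching constructions of Diakonikolas *et al.* [8].

Fix an integer $M$ and positive numbers $p,\tau,\nu,\beta_1,\dots,\beta_M$. Put $T^2=\sum_j\beta_j$ and $\gamma=\nu\tau^2$, and assume
$$
T\ge1,\qquad pT^2\le\tfrac12,\qquad\tau\le\tfrac12,\qquad\gamma\le1,\qquad Mp^2\gamma^4\le1. \tag{15}
$$
Let $\sigma=\sqrt{1-pT^2}$ and $\kappa=\sqrt{\pi/2}\,pT/\sigma$. Then $\kappa\le2pT\le1/T$. We observe pairs $(x_i,y_i)$, $i\le M$, where $x_i\in\mathbb R^M$ and $y_i$ is a finite string of signs.

Under $\mathbb P_M$, draw $w\in\mathbb R^M$ with independent symmetric coordinates $\pm\sqrt{\beta_j}$, and put $v=w/T$. Independently for each $i$, draw $\xi_i\sim\mathcal N(0,I)$ and an independent symmetric $s_i\in\{-1,0,1\}$ with $\mathbb P(s_i\ne0)=p$. Set
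$$
\zeta_i=\langle\xi_i,v\rangle,\qquad x_i=s_iw+\xi_i-(1-\sigma)\zeta_iv,\qqu\quad g_i=s_i-\kappa\operatorname{sign}\zeta_i .
$$
The string $y_i$ consists of a Poisson$(\nu)$ number of independent signs with mean $\tau g_i$.

Under $\mathbb Q_M$, the strings have the same law, while the $x_i$ are i.i.d. $\mathcal N(0,I)$ and independent of the strings.

Define
$$
\operatorname{Adv}_D=\sup_F\frac{|\mathbb E_{\mathbb P_M}F-\mathbb E_{\mathbb Q_M}F|}{\sqrt{\operatorname{Var}_{\mathbb Q_M}F}} .
$$
The supremum is over square-integrable polynomials of degree at most $D$ in $(x_1,\dots,x_M)$ whose coefficients are arbitrary functions of the strings.

**Lemma 4.** *Under (15), if $D\gamma^{-2}\sum_j\beta_j^2\to0$, then $\operatorname{Adv}_D\to0$.*

**Proof.** Consider one row and put $z=\langle x,v\rangle=Ts+\sigma\zeta$. The law of $(z,y)$ does not depend on $w$. The component of $x$ orthogonal to $v$ is standard Gaussian and independent of $(z,y)$. Thus the likelihood ratio of a row, given $w$, has the expansion $\sum_bc_b(y)h_b(\langle x,v\rangle)$. Here $h_b$ are the orthonormal Hermite polynomials and $c_b(y)=\mathbb E(h_b(z)\mid y)$.

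Let $e_b=\mathbb Ec_b(y)^2$, and let $a_k\ge0$ be the coefficient of $u^k$ in $H(u)^M$, where
$$
H(u)=1+\sum_{b\ge1}e_bT^{-2b}u^b .
$$
Project the full likelihood ratio on the polynomials of degree at most $D$. Since $\mathbb E_{\mathbb Q_M}h_b(\langle x,v\rangle)h_{b'}(\langle x,v'\rangle)=I\{b=b'\}\langle v,v'\rangle^b$, we obtain
$$
\operatorname{Adv}_D^2=\sum_{k=1}^Da_k\,\mathbb E\langle w,w'\rangle^k, \tag{16}
$$
where $w'$ is an independent copy of $w$.

Put $m_{ab}=\mathbb E\,g^ah_b(z)$ for $a\ge0$ and $b\ge1$. By symmetry, $m_{ab}=0$ when $a+b$ is odd. The choices of $\sigma$ and $\kappa$ give $m_{02}=m_{11}=0$. So $m_{ab}=0$ whenever $a+b<4$. We also have
$$
|m_{ab}|\le4p\,2^a(2T)^b. \tag{17}
$$
Indeed, the density of $\sigma\zeta$ is at most $\sqrt2$ times that of $\zeta$, and the translation formula for Hermite polynomials gives $\mathbb E|h_b(\pm T+\zeta)|\le(1+T)^b$. Hence the event $s\ne0$ contributes at most $\sqrt2\,p\,2^a(2T)^b$. If $a\ge1$, the event $s=0$ contributes at most $\sqrt2\,\kappa\le2p(2T)^b$. If $a=0$ and $b$ is even, it contributes at most $|\mathbb Eh_b(\sigma\zeta)|\le(1-\sigma^2)^{b/2}\le pT^2$. This proves (17).

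Given that the length of $y$ is $l$, restrict to the event $s=0$ and average over the two values $g=\pm\kappa$. By the inequality between arithmetic and geometric means, each string has probability at least
$$
2^{-l}(1-p)(1-\tau^2\kappa^2)^{l/2}\ge2^{-l-1}(1+\tau^2)^{-l}.
$$
Parseval's identity on $\{-1,1\}^l$ now gives
$$
\mathbb E\big(c_b(y)^2\mid l\big)\le2(1+\tau^2)^l\sum_a\binom la\tau^{2a}m_{ab}^2 .
$$
Averaging over the Poisson variable $l$ and using (17), we find, with an absolute constant $C$,
$$
e_b\le2e^{\gamma}\sum_a\frac{(2\gamma)^a}{a!}m_{ab}^2\le Cp^2(2T)^{2b}\gamma^{\max(4-b,0)} .
$$
It follows that $H(\gamma/8)\le1+Cp^2\gamma^4$. By (15), $a_k\le e^C(8/\gamma)^k$.

The odd moments in (16) vanish. By Khintchine's inequality, the even ones are at most $(k\sum_j\beta_j^2)^{k/2}$. Therefore
$$
\operatorname{Adv}_D^2\le e^C\sum_{k\ge2}\Big(64D\gamma^{-2}\sum_j\beta_j^2\Big)^{k/2}\to0 .\qquad∎
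$$

### 5.2 Construction of a family of classification problems

Let $r>2$. We choose the parameters as follows.

| | $t_0$ | $p$ | $\gamma$ |
|---|---|---|---|
| $2<r\le4$ | $M^{1/4-1/r}$ | $M^{-1/2}$ | $1$ |
| $r>4$ | $M^{-(r-4)/(2r(r-2))}$ | $M^{-1/(r-2)}$ | $t_0^{r/2}$ |

In both cases, direct substitution gives
$$
pt_0^2M^{2/r}=1,\qquad Mp^2\gamma^4=1,\qquad\gamma Mt_0^r=p^{-1/\theta},\qquad\max\{t_0^r,\ t_0^4M^{4/r-1}\}\le\gamma^2. \tag{18}
$$
Moreover, $pMt_0^r$ is a positive power of $M$. For a small fixed $\delta>0$, put
$$
t=t_0M^{-\delta},\qquad\tau=2t,\qquad\nu=\gamma/\tau^2,\qquad d_0=\lfloor(2t)^{-r}\rfloor,
$$
$$
\beta_j=(t\log M)^2\max(j,d_0)^{2/r-1}.
$$
For small $\delta$ and large $M$ we have $d_0\le pM/4$.

Write $T_m^2=\sum_{j\le m}\beta_j$. Then
$$
T_{d_0}\sim\tfrac12\log M,\qquad T_m\ge t\,m^{1/r}\log M\quad(d_0\le m\le M). \tag{19}
$$
By (18),
$$
pT^2=O(M^{-2\delta}\log^2M),
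$$
$$
\sum_j\beta_j^2=O\big(\max\{t^r,t^4M^{4/r-1}\}\log^5M\big)=O(\gamma^2M^{-2\delta}\log^5M). \tag{20}
$$
In particular, (15) holds for large $M$.

To a draw from $\mathbb P_M$ we attach a classification problem on $\mathcal X=\{0,1,\dots,M\}$. With $q=(t/4)^\alpha$, let
$$
\mu_X(0)=1-q,\quad\eta(0)=1,\qquad\mu_X(i)=q/M,\quad\eta(i)=t\big(g_i+\tfrac12\big)\quad(1\le i\le M).
$$
The dictionary depends only on the observed vectors:

- $\varphi_1$ equals $1$ at $0$ and $t/2$ elsewhere;
- for $j\le M$, $\varphi_{1+j}(i)=x_{ij}$ and $\varphi_{1+j}(0)=0$;
- for $j\le M$, $\varphi_{1+M+j}$ is the indicator of $j$;
- all later elements are zero.

**Lemma 5.** *With $\mathbb P_M$-probability tending to one, this problem belongs to $\mathcal M(\Phi)$, with $B=C_0=1$.*

**Proof.** For large $M$ we have $\kappa\le1/T\le1/4$. Hence $|\eta(i)|\ge t/4$, which gives the Margin condition. Note also that $\eta(i)<0$ exactly when $s_i=-1$.

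Put $u_m=T_m^{-2}\sum_{j\le m}w_j\varphi_{1+j}$. Given $w$, the difference $u_m(i)-s_i$ is centered Gaussian with variance at most $T_m^{-2}$. So, with probability tending to one,
$$
|u_m(i)-s_i|\le3\sqrt{\log M}/T_m\qquad\text{for all }1\le i,m\le M. \tag{21}
$$

We check the Approximation condition in three ranges. If $m\le d_0$, then $\|\eta-\varphi_1\|_\infty\le2t\le m^{-1/r}$. If $d_0<m\le2M$, put $m'=\min(m-1,M)$, so that $m'\ge\max(d_0,m/2)$. By (19) and (21), for large $M$,
$$
\|\eta-\varphi_1-tu_{m'}\|_\infty\le\frac{4t\sqrt{\log M}}{T_{m'}}\le\frac{4(m')^{-1/r}}{\sqrt{\log M}}\le m^{-1/r}.
$$
If $m>2M$, then $\eta\in V_m$. ∎

### 5.3 Lower bound for classification

**Theorem 3.** *Let $r>2$ and $\alpha>\alpha^*(r)$. There are $\delta,c>0$ such that the testing problem with the parameters of Section 5.2 has the following properties.*

*(i) $\operatorname{Adv}_{M^\delta}\to0$ as $M\to\infty$.*

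*(ii) Suppose that a polynomial-time classifier, which may be given $\mu_X$, satisfies $\mathbb E\,\mathcal E(\hat f_n)\le n^{-\rho+c}$ for all large $n$, all $\Phi$ and all $P\in\mathcal M(\Phi)$. Then a test running in time polynomial in $M$ distinguishes $\mathbb P_M$ from $\mathbb Q_M$ with both error probabilities tending to zero.*

**Proof.** Part (i) follows from Lemma 4 and (20).

For (ii), we first simulate a training sample. Keep each sign of each string $y_i$ with probability $1/2$, and otherwise replace it by an independent sign with mean $t$. Under $\mathbb P_M$ the result has mean $\eta(i)$. Regard it as a labeled observation at the point $i$. Add a Poisson$(\nu M(1-q)/q)$ number of observations $(0,1)$, and order all observations at random. This gives an i.i.d. sample from the attached problem, of Poisson$(\nu M/q)$ size. With probability tending to one it contains at least
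$$
n=\lfloor\nu M/(2q)\rfloor\asymp\gamma Mt^{-2-\alpha}
$$
observations. This is a positive power of $M$, up to a constant. Run the classifier on the first $n$ observations, stopping it if it exceeds its time bound. Let $\hat S$ be the set of $i\ge1$ that it labels $-1$.

By (18), $nt^{2+\alpha+r}\asymp p^{-1/\theta}M^{-r\delta}$. Therefore
$$
\frac{n^{-\rho}}{p\,t^{1+\alpha}}\asymp p^{\rho/\theta-1}M^{r\rho\delta}.
$$
Since $\rho>\theta$, this is a negative power of $M$ when $\delta$ is small. Choose $c>0$ such that $n^{-\rho+c}=o(pt^{1+\alpha})$.

Let $\bar x_i$ consist of the first $d_0$ coordinates of $x_i$. The test decides for $\mathbb P_M$ if
$$
|\hat S|\ge pM/4\qquad\text{and}\qquad\Big|\sum_{i\in\hat S}\bar x_i\Big|\ge\tfrac14|\hat S|\log M. \tag{22}
$$

Under $\mathbb P_M$, the set $S=\{i:s_i=-1\}$ has $(1+o_P(1))pM/2$ elements. Each point of $\hat S\triangle S$ adds at least $(t/4)^{1+\alpha}/M$ to the excess risk. By Lemma 5 and Markov's inequality, $|\hat S\triangle S|=o_P(pM)$. By the Cauchy–Schwarz inequality, (19) and (21),
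$$
\Big|\sum_{i\in\hat S}\bar x_i\Big|\ge T_{d_0}\Big|\sum_{i\in\hat S}u_{d_0}(i)\Big|=\big(\tfrac12+o_P(1)\big)|\hat S|\log M .
$$
So (22) holds with probability tending to one.

Under $\mathbb Q_M$, take a fixed set of $k$ indices. By Gaussian concentration, the norm of the sum of its vectors $\bar x_i$ exceeds $\sqrt k\,(\sqrt{d_0}+2\sqrt{k\log M})$ with probability at most $M^{-2k}$. There are at most $M^k$ such sets. Hence, with probability tending to one, every set of size $k\ge pM/4\ge d_0$ has a sum of norm at most $3k\sqrt{\log M}$. Then (22) fails, whatever the classifier returns. ∎

The low-degree method [10, 19] predicts that a problem satisfying (i) has no polynomial-time test with vanishing errors. This prediction is unproved, and general formulations of it fail on specially constructed examples [6]. We need it only for the problem above, in which the Gaussian noise has variance at least $1/2$ in every direction.

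**Corollary 1.** *Assume the low-degree prediction for the testing problems of Section 5.2. Then the rate $n^{-\rho+o(1)}$ is attainable in polynomial time for all dictionaries, with access to unlabeled data, if and only if $\alpha\le\alpha^*(r)$. For $r\le4$ the same equivalence holds without unlabeled data.*

Two questions remain open. For $\alpha>\alpha^*(r)$, the same assumption places the best polynomial-time exponent between $\theta$ and $\rho-c$, and we do not determine it. For $r>4$ and $(r+4)/(r-2)<\alpha\le3+4/r$, we do not know whether unlabeled data are necessary.
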